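# MID-HORIZON DEPARTURES FROM THE TURNPIKE IN CONVEX PROBLEMS WITH UNDISCOUNTED INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mammadov's turnpike theorem bounds the time that optimal trajectories of a convex problem spend away from the optimal stationary point. It allows strictness to come from either the multivalued mapping or the utility function. Under his Assumptions A1–A4, we ask whether the exceptional times lie near the ends of the planning period. They do if the mapping is strictly convex, if the dimension is at most two, or if all trajectories stay uniformly away from the boundary of the state set. In every dimension $n\ge3$ we construct problems with strongly concave quadratic utility for which they do not, although optimal trajectories stay away from that boundary. Along a sparse sequence of horizons, departures can be forced at prescribed interior times, with any sizes whose squares have a sufficiently small sum. In dimension four, a problem with polynomial constraints has a departure near the midpoint of every sufficiently long horizon.

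*Mathematics Subject Classification.* 49J24, 37C70.

*Key words and phrases.* convex problem; differential inclusion; strong turnpike property; viability; counterexample.

## 1. Introduction

We study the optimal control problem

$$\dot x\in a(x),\quad x(0)=x^0,\tag{1}$$

$$\text{Maximize: } J_T(x(\cdot))=\int_0^T u(x(t))\,dt.\tag{2}$$

The state belongs to a compact convex set $\Omega\subset R^n$ with nonempty interior. The mapping $a$ has nonempty compact values and a convex graph, and is Hausdorff continuous on $\Omega$. The function $u$ is continuous and concave. We call such a problem *convex*.

Mammadov [10] (see also [9]) proved that optimal trajectories spend a bounded amount of time outside each neighborhood of the optimal stationary point $x^*$. His main hypothesis is that, on each segment, either $a$ is strictly convex or $u$ is strictly concave. The theorem does not say where in $[0,T]$ the exceptional times lie. In the usual picture there is an approach phase, a long stay near $x^*$, and an exit phase. Our purpose is to find out how far the theorem can be improved towards this picture.

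The distinction is an old one. Radner [13] bounded the number of exceptional periods in a growth model. Nikaido [12] and Inada [7] placed them at the ends of the horizon under further assumptions; see also [11]. In control theory the weaker statement is called the measure turnpike property, and it follows from strict dissipativity and reachability conditions [2, 4, 16]. Li and Guglielmi [8] obtain it for constrained discrete-time linear-quadratic problems whose turnpike may lie on the boundary.

Theorems that locate the exceptional times use more. Examples are local controllability near $x^*$ [19], hyperbolicity of a smooth optimality system [17], and a cheap control condition [6]; see the survey [18]. Sun and Yuan [15] dispense with stabilizability for unconstrained linear dynamics and smooth strongly convex costs. The setting of [10] requires neither smoothness nor linearity, and it places $0$ on the boundary of $a(x^*)$.

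Earlier convex counterexamples concern other phenomena: complicated dynamics under discounting [1], nonexistence of overtaking optimal paths [3], and failure of the measure turnpike property in infinite dimension [20]. We know of no earlier autonomous convex problem, with strongly concave utility and a Slater condition, in which the measure turnpike property holds but optimal trajectories leave the turnpike in mid-horizon.

We show that the two sources of strictness in [10] are not interchangeable for this question. Strict convexity of $a$ confines the exceptional times to the ends in every dimension. Strict concavity of $u$ does so for $n\le2$, but for no larger $n$. The answer also depends on a standing assumption of [10], that all trajectories stay away from $\partial\Omega$. This assumption is unnecessary for the measure estimate, yet it is enough to exclude mid-horizon departures. Imposing it only on optimal trajectories is not enough.

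The main construction hides a calendar in the direction of the state vector. The state moves on the surface of a quadratic cone, and any appreciable deviation from the scheduled direction excites an unstable mode. Since all boundary rays of the cone are extreme, different growth rates can be assigned to them without losing convexity. An autonomous convex inclusion in $R^3$ then behaves like a scalar inequality $\dot R\le\rho(t)R$ with a prescribed function $\rho$. To hold a useful stock at time $T$, the planner must accumulate it before each period of depreciation.

## 2. Definitions and Main Assumptions

A *solution* is a locally absolutely continuous curve in $\Omega$, defined on any interval, with $\dot x\in a(x)$ almost everywhere. A *trajectory* is a solution that starts from $x^0$ at time $0$. Solutions have a common Lipschitz constant. Convex combinations and locally uniform limits of solutions are again solutions.

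Let $X_T$ be the set of trajectories on $[0,T]$ and let $J_T^*=\sup_{X_T}J_T$. If $X_T\ne\emptyset$, this supremum is attained.

**Definition 2.1.** *A trajectory $x(\cdot)\in X_T$ is $\xi$-optimal if $J_T(x(\cdot))\ge J_T^*-\xi$. It is optimal if this holds with $\xi=0$.*

The set of stationary points is $M=\{x\in\Omega:0\in a(x)\}$. As in [10], we assume throughout that $M\subset\operatorname{int}\Omega$. An *optimal stationary point* $x^*$ maximizes $u$ on $M$, and $u^*=u(x^*)$.

**Definition 2.2.** *The problem has the strong turnpike property if for every $\varepsilon>0$ there are $L,\xi>0$ such that, for all $T\ge2L$, every $\xi$-optimal trajectory in $X_T$ satisfies*

$$\|x(t)-x^*\|\le\varepsilon\quad\text{for all }t\in[L,T-L].$$

The following assumptions are those of [10].

**Assumption A1:** *There is $b<\infty$ with $J_T^*\ge u^*T-b$ for all $T>0$.*

**Assumption A2:** *For distinct $x,z\in\Omega$ and $\alpha\in(0,1)$, either*

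$$u(\alpha x+(1-\alpha)z)>\alpha u(x)+(1-\alpha)u(z),$$

*or*

$$\operatorname{int}a(\alpha x+(1-\alpha)z)\supset\alpha a(x)+(1-\alpha)a(z).\tag{3}$$

The mapping $a$ is *strictly convex* if (3) always holds.

**Assumption A3:** *$\max_\Omega u>u^*$.*

**Assumption A4:** *There is $\tilde x\in M$ with $0\in\operatorname{int}a(\tilde x)$.*

We list the standing assumption (5) of [10] separately.

**Assumption I:** *One compact subset $\Omega'$ of $\operatorname{int}\Omega$ contains all trajectories, for all $T$.*

This is a real restriction. For instance, it fails in Examples 3.2 and 3.4 of [10], where the velocity $-1$ is admissible everywhere. We assume it only where stated.

Finally, $V$ denotes the viability kernel, that is, the set of initial points of solutions defined on $[0,\infty)$. It is compact and convex, and it contains $M$.

### 2.1. The turnpike theorem from [10]

**Theorem 2.3.** ([10, Theorem 3.1]) *For a convex problem satisfying A1–A4 and I, the point $x^*$ is unique, and:*

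1) *$J_T^*-u^*T$ is bounded above;*

2) *for each $\xi\ge0$ and $\varepsilon>0$, the measure of $\{t:\|x(t)-x^*\|\ge\varepsilon\}$ is bounded uniformly over all $T$ and all $\xi$-optimal trajectories;*

3) *an optimal trajectory is constant between any two visits to $x^*$.*

These conclusions remain true without Assumption I, by the classical supporting price argument recalled in Lemma 4.1. In particular, they hold in all our examples.

## 3. Main results

We begin with three cases in which the second assertion can be strengthened.

**Theorem 3.1.** *A convex problem satisfying A1–A4 has the strong turnpike property in each of the following cases:*

a) *some trajectory meets $\operatorname{int}V$;*

b) *Assumption I holds;*

c) *$n\le2$.*

Case a) is a version of the familiar reachability argument in growth theory [5, 11]. It is the tool for the other positive results.

### 3.1. Strictly convex mappings

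Here there is no restriction on the dimension, and neither A4 nor I is needed. The following strengthens the turnpike assertion of [10, Theorem 3.5].

**Theorem 3.2.** *A convex problem with strictly convex $a$ that satisfies A1 and A3 has the strong turnpike property.*

### 3.2. Strictly concave utility functions

The corresponding statement for strictly concave $u$ is false. Our examples use

$$u(x)=-x_3-\lambda\|x\|^2,\qquad 0<\lambda<1.\tag{4}$$

When $u$ is strongly concave and A1–A4 hold, optimal trajectories satisfy

$$\int_0^T\|x(t)-x^*\|^2dt\le C\tag{5}$$

with $C$ independent of $T$ (Section 4). Along sparse horizons and away from their ends, (5) is, up to a constant, the only obstacle to forcing departures.

**Theorem 3.3.** *There are absolute constants $\lambda,\kappa,\xi>0$ with the following property. Let $n\ge3$, and let $T_j$ be integers with $T_1\ge4$ and $T_{j+1}\ge4T_j^2$. For each $j$, let numbers $h_{ji}\ge0$ be given for the integers $i\in[\sqrt{T_j},\,T_j-\sqrt{T_j}]$, with $\sum_i h_{ji}^2\le1$. Then there is a convex problem in $R^n$ with utility (4) such that:*

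1) *A1–A4 hold, $x^*=0$, and some trajectory reaches $x^*$ at time $1$;*

2) *one compact subset of $\operatorname{int}\Omega$ contains all $\xi$-optimal trajectories, for all $T$;*

3) *for all sufficiently large $j$, every $\xi$-optimal trajectory in $X_{T_j}$ satisfies*

$$\|x(t)-x^*\|\ge\kappa h_{ji}\quad\text{for all } i \text{ and all } t\in[i-1,i].$$

Together with Theorem 3.1, this shows that **A1–A4 imply the strong turnpike property in dimension $n$ if and only if $n\le2$**.

**Corollary 3.4.** *There is a single convex problem in $R^3$, with utility (4) and satisfying A1–A4, whose optimal trajectories $x_T(\cdot)$ have both properties below.*

1) *For each $\alpha\in(0,1)$ there are horizons $S_k\to\infty$ and times $t_k$ with $t_k/S_k\to\alpha$ and $\|x_{S_k}(t_k)-x^*\|\ge\kappa$.*

2) *There are $c,C>0$ such that, for $0<\varepsilon\le\kappa$,*

$$c\,\varepsilon^{-2}\le\sup_T\operatorname{meas}\{t\in[0,T]:\|x_T(t)-x^*\|\ge\varepsilon\}\le C\varepsilon^{-2}.$$

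Theorem 3.3 uses infinitely many constraints and special horizons. With one more coordinate, a departure can be forced without either.

**Theorem 3.5.** *There is a convex problem in $R^4$, with utility of the form (4) and satisfying A1–A4, for which the graph of $a$ is defined by finitely many polynomial inequalities and the following holds. There are $\kappa,\xi,S>0$ such that, for every sufficiently large $T$, every $\xi$-optimal trajectory satisfies*

$$\max_{|t-T/2|\le S}\|x(t)-x^*\|\ge\kappa.$$

*Moreover, one compact subset of $\operatorname{int}\Omega$ contains all $\xi$-optimal trajectories, for all $T$.*

**Remark 3.6.** In both constructions Assumption I fails and $x^0\in\partial V$. By Theorem 3.1, every counterexample satisfying A1–A4 must have these two features.

## 4. Preliminary results

We use two standard facts about a mapping with compact convex graph. It is Hausdorff continuous on the interior of its domain. Also, if $x$ is interior to the domain and $y\in\operatorname{int}a(x)$, then $(x,y)$ is interior to the graph [14, Theorem 6.8].

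The first lemma is the usual construction of a supporting price; compare [2, 5].

**Lemma 4.1.** *Assume A2–A4. Then $x^*$ is unique, and there is $p\ne0$ such that the continuous function*

$$d(x)=u^*-u(x)-\max_{y\in a(x)}p\cdot y$$

*vanishes at $x^*$ and is positive elsewhere. If $u+\lambda\|\cdot\|^2$ is concave, then $d(x)\ge\frac\lambda2\|x-x^*\|^2$.*

**Proof:** The concave function $y\mapsto\max\{u(x):y\in a(x)\}$ is finite near $0$ by A4. Let $-p$ be a supergradient at $0$. Then

$$\ell(x,y)=u^*-u(x)-p\cdot y\ge0\quad\text{on the graph of } a,$$

and A3 gives $p\ne0$. Let $x^*$ be any optimal stationary point, so that $\ell(x^*,0)=0$.

Suppose $\ell(x,y)=0$ at a point of the graph with $x\ne x^*$. Consider the midpoint of $(x,y)$ and $(x^*,0)$. The first alternative in A2 makes $\ell$ negative there. The second lets us move the velocity in the direction $p$ and make $\ell$ negative. Both are impossible, which proves positivity of $d$ and uniqueness of $x^*$.

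If $u+\lambda\|\cdot\|^2$ is concave, the same midpoint gives $0\le\frac12\ell(x,y)-\frac\lambda4\|x-x^*\|^2$ for every $(x,y)$ in the graph. ∎

From now on we normalize $x^*=0$ and $u^*=0$. Every solution satisfies

$$\int_s^t d(x)\,d\tau\le-\int_s^t u(x)\,d\tau-p\cdot(x(t)-x(s)).\tag{6}$$

Put $C_0=\|p\|\operatorname{diam}\Omega$. Then $\int_s^tu(x)\le C_0$ for every solution. Under A1, every $\xi$-optimal trajectory therefore satisfies

$$\int_0^Td(x)\le b+\xi+C_0,\qquad \int_0^tu(x)\ge-b-\xi-C_0\quad(t\le T).\tag{7}$$

This gives (5) and the first two assertions of Theorem 2.3. The third follows because, by (6), a nonconstant loop at $0$ has negative total utility.

**Lemma 4.2.** *Assume A1–A4.*

1) *There is a trajectory $\bar x$ on $[0,\infty)$ with $\bar x(t)\to0$ and $\inf_t\int_0^tu(\bar x)>-\infty$.*

2) *Suppose the strong turnpike property fails. Then there are $\xi_k\to0$, $\xi_k$-optimal trajectories $x^k\in X_{T_k}$, and times $t_k\to\infty$ with $T_k-t_k\to\infty$, such that $x^k(t_k+\cdot)$ converges locally uniformly to a solution $\gamma$ on $R$ with*

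$$\gamma(0)\ne0,\qquad\gamma(t)\to0\quad\text{as }t\to\pm\infty.$$

**Proof:** Let $\bar x$ be a locally uniform limit of optimal trajectories whose horizons tend to infinity. For the second assertion, negate Definition 2.2 with $L=k$ and $\xi=1/k$, and pass to a convergent subsequence. The bounds (7) pass to the limit, so $d(\bar x)$ and $d(\gamma)$ are integrable. Both curves are Lipschitz and $d>0$ away from $0$, so they tend to $0$ at infinity. ∎

Under A4, fix $r>0$ such that

$$y\in a(x)\quad\text{whenever }\|x-\tilde x\|\le r,\ \|y\|\le r,\tag{8}$$

and put $\beta=r/\operatorname{diam}\Omega$. All points near $\tilde x$ are stationary, so $\tilde x\in\operatorname{int}V$.

**Lemma 4.3.** *Assume A4. If $x$ is a solution and $\theta(t)\in(0,1]$ is Lipschitz with $|\dot\theta|\le\beta\theta$, then $(1-\theta)x+\theta\tilde x$ is a solution. Moreover, $\tilde x$ can be reached in finite time from every point of $\operatorname{int}V$.*

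**Proof:** The derivative of this curve is $(1-\theta)\dot x+\theta y$, where $y=(\dot\theta/\theta)(\tilde x-x)$. Since $\|y\|\le r$, we have $y\in a(\tilde x)$, and convexity of the graph gives the first claim.

A point of $\operatorname{int}V$ can be written as $(1-\theta_0)w+\theta_0\tilde x$ with $w\in V$ and $0<\theta_0<1$. Take a solution on $[0,\infty)$ starting from $w$, and use $\theta(t)=\theta_0e^{\beta t}$ until $\theta=1$. ∎

**Lemma 4.4.** *Assume A1–A4. If some trajectory reaches $\tilde x$, then the strong turnpike property holds.*

**Proof:** Let $z$ be a trajectory with $z(t)=\tilde x$ for $t\ge\tau$. Suppose the property fails, and take $x^k,t_k,\gamma$ from Lemma 4.2.

Fix $\theta\in(0,1)$ and choose $S\ge1$ with $\|\gamma(\pm S)\|<\theta r$. Put $t_\pm=t_k\pm S$. For large $k$ we have $t_->\tau$ and $\|x^k(t_\pm)\|\le\theta r$. Define a competitor in five pieces.

- On $[0,t_-]$, mix $x^k$ with $z$, giving $z$ the weight $\theta e^{-\beta(t_--\max(t,\tau))}$.
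- On $[t_-,t_-+1]$, move linearly to $\theta\tilde x$.
- On $[t_-+1,t_+-1]$, follow $\theta e^{-\beta\delta(t)}\tilde x$, where $\delta(t)$ is the distance to the nearer endpoint of this interval.
- On $[t_+-1,t_+]$, move linearly to $(1-\theta)x^k(t_+)+\theta\tilde x$.
- On $[t_+,T_k]$, mix $x^k$ with $\tilde x$, giving $\tilde x$ the weight $\theta e^{-\beta(t-t_+)}$.

The two linear pieces are admissible by (8) and convexity, since $0\in a(0)$. The others are admissible by convexity and Lemma 4.3.

By concavity, the competitor loses at most $C\theta$ against $x^k$ outside $[t_-,t_+]$, and its total utility on $[t_-,t_+]$ is at least $-C\theta$. Here $C$ does not depend on $k$, $S$ or $\theta$. Hence $\int_{t_-}^{t_+}u(x^k)\ge-\xi_k-2C\theta$. Using (6) and letting $k\to\infty$, we get

$$\int_{-1}^1d(\gamma)\le(2C+2r\|p\|)\theta.$$

Since $\theta$ is arbitrary, $\gamma(0)=0$, a contradiction. ∎

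The last lemma is used in both examples. It shows that a positive stock of $x_1$ is needed near the final time.

**Lemma 4.5.** *Let $u$ be given by (4) and let $\xi>0$. There are $B\ge20$, $D\ge4$, $L\ge1$ and $\kappa_0>0$, depending only on $\lambda$ and $\xi$, with the following property. Let $x:[0,T]\to R^n$ be Lipschitz, with $|x_i(0)|\le1$ and $|\dot x_i|\le4BD$ for all $i$. Suppose that, almost everywhere,*

$$\dot x_3\le B(x_1+x_3),\qquad\text{and}\qquad \dot x_3\le x_3\ \text{ whenever }x_3<0.$$

1) *If $J_T(x(\cdot))\ge-1$, then $|x_i(t)|\le D/2$ for all $i$ and $t$.*

2) *If $T\ge L$ and $J_T(x(\cdot))\ge\xi$, then $x_1(t)\ge\kappa_0$ for some $t\in[T-L,T]$.*

**Proof:** Choose $B\ge20$ and $L\ge1$ with $(3/\lambda)(e^{1-L}+2B^{-1/2})\le\xi/2$. Set $D=50\sqrt B/\lambda$ and $\kappa_0=\xi/(2L)$.

Let $\zeta=\max(-x_3,0)$, and let $X$ be the norm of $x$ in $L^2(0,T)$. Since $\dot\zeta\ge\zeta$, we have

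$$\zeta(T-\eta)\le X/\sqrt\eta\quad(0<\eta\le T),\qquad \zeta(t)\le Xe^{t-T+1}\quad(t\le T-1).$$

Thus $\int_0^T\zeta\le2X$. If $J_T\ge-1$, then $-1\le2X-\lambda X^2$, and so $X\le3/\lambda$.

If $|x_i|$ exceeded $D/2$, it would be at least $D/4$ on an interval of length $1/(16B)$. This would give $X^2\ge D^2/(256B)>9/\lambda^2$. The first assertion follows.

For the second, write $x_1^+=\max(x_1,0)$ and note that $\zeta\le x_1^++\dot\zeta/B$ almost everywhere. Split $[0,T]$ at $T-L$ and $T-1/B$, and use this inequality on the middle interval. We obtain

$$\xi\le\int_0^T\zeta\le X\big(e^{1-L}+2B^{-1/2}\big)+L\max_{[T-L,T]}x_1^+.$$

The first term on the right is at most $\xi/2$. ∎

## 5. Proof of Theorems

### 5.1. Proof of Theorem 3.1

Case a) follows from Lemmas 4.3 and 4.4. We record a consequence. If the strong turnpike property fails under A1–A4, then no trajectory meets $\operatorname{int}V$. At time $t_k+t$, the trajectories $\alpha x^k+(1-\alpha)\bar x$ converge to $\alpha\gamma(t)\in V$. Therefore

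$$\alpha\gamma(t)\in\partial V\quad\text{for all }\alpha\in[0,1],\ t\in R.\tag{9}$$

**Case b).** For small $\alpha>0$, the mapping

$$a_0(x)=(1-\alpha)\,a\Big(\frac{x-\alpha\tilde x}{1-\alpha}\Big)$$

is defined and continuous near $\Omega'$, with nonempty compact convex values. By (8), $a_0(x)+y\subset a(x)$ whenever $\|y\|\le\alpha r$.

A local solution $z$ of $\dot z\in a_0(z)$, $z(0)=x^0$, is a trajectory. It therefore stays in $\Omega'$ and extends to $[0,\infty)$. Put $\theta(t)=\alpha\beta t$. While $\theta\le1$, the curve $(1-\theta)z+\theta\tilde x$ has derivative

$$(1-\theta)(\dot z+y)+\theta y,\qquad y=\alpha\beta(\tilde x-z),\quad\|y\|\le\alpha r.$$

Hence it is a trajectory that reaches $\tilde x$, and Lemma 4.4 applies.

**Case c).** Suppose the property fails. If $n=1$, then $\gamma(0)/2$ lies strictly between two points of $V$, contrary to (9). Let $n=2$.

*Step 1. The departure runs along a segment of stationary points.* By (9), each segment $[0,\gamma(t)]$ lies in $\partial V$. A planar convex body has at most two directions of boundary segments issuing from a given point. So $\gamma$ has constant direction on the maximal open interval $I\ni0$ on which it is nonzero. Choose orthonormal coordinates such that

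$$\gamma(t)=(c(t),0),\quad c(t)>0\quad(t\in I),\qquad V\subset\{x_2\ge0\}.$$

The function $c$ tends to $0$ at both ends of $I$. Write $\max_Ic=2c_1$. Since $V$ has nonempty interior, for each $q\in(0,2c_1)$,

$$\text{all points with }x_2>0\text{ sufficiently near }(q,0)\text{ belong to }\operatorname{int}V.\tag{10}$$

The curve $c$ crosses every subinterval of $(0,2c_1)$ both upwards and downwards. Hence the convex set

$$W=\{(x_1,y_1):(y_1,0)\in a(x_1,0)\}$$

contains points with $y_1>0$, and points with $y_1<0$, on each side of every $q\in(0,2c_1)$. It follows that $(q,0)\in\operatorname{int}W$. Thus $[0,2c_1]\times\{0\}\subset M$. By concavity and uniqueness of $x^*$, the function $u(\cdot,0)$ is strictly decreasing on $[0,2c_1]$.

Let $(s,s')$ be a component of $\{t\in I:c(t)>c_1\}$. Put

$$\Delta=s'-s,\qquad\delta=\int_s^{s'}\big[u(c_1,0)-u(\gamma(t))\big]dt>0.$$

We will cut off this part of the departure. The difficulty is to match the second coordinate exactly at its end.

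*Step 2. The transverse dynamics.* Let $\Pi$ be the projection of the graph of $a$ on the variables $(x,y_1)$. Over $\Pi$, the admissible values of $y_2$ form an interval $[f^-,f^+]$, with $f^-$ convex and $f^+$ concave.

The point $o=((c_1,0),0)$ is interior to $\Pi$. Indeed, $\Pi$ contains a neighborhood of $o$ within the plane $x_2=0$, as well as points on both sides of that plane. Hence $f^\pm$ are continuous near $o$. Also $f^-(o)<f^+(o)$, because the graph has nonempty interior.

We have $f^+\ge0$ near $o$ within the plane $x_2=0$. If $f^+(o)>0$, start from $x^k(t_k+s)$ and follow $\dot x_1=0$, $\dot x_2=f^+(x,0)$ for a fixed short time. For large $k$ this trajectory enters $\operatorname{int}V$ by (10), which is impossible. Therefore $f^-(o)<f^+(o)=0$. By concavity, $f^+=0$ whenever $x_2=0$ and $(x_1,y_1)$ lies in a small open disk $U$ about $(c_1,0)$.

Let $\mu$ be the left derivative of $f^+$ in $x_2$ at $o$. Some supergradient at $o$ has $x_2$-component $\mu$, and its other components must vanish. Consequently,

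$$y_2\le\mu x_2\quad\text{on the graph of }a.\tag{11}$$

The same reasoning applies at every point of $U$. By (11), the left derivative at each such point is at least $\mu$, and by symmetry it equals $\mu$.

The difference quotients are monotone. By Dini's theorem they converge uniformly on a smaller closed disk $U'$ about $(c_1,0)$. Thus, for each $\varepsilon>0$,

$$f^+(x,y_1)\ge(\mu+\varepsilon)x_2\tag{12}$$

whenever $(x_1,y_1)\in U'$ and $x_2\le0$ is sufficiently close to $0$.

*Step 3. A better trajectory.* Fix a small $\eta>0$, and then $\varepsilon>0$ with $(1-\eta)e^{\varepsilon\Delta}\le1$. Until time $t_k+s$, follow $(1-\eta)x^k+\eta\bar x$. By (6) and Lemma 4.2, this loses at most $C\eta$ against $x^k$, with $C$ independent of $k$ and $\eta$.

The endpoint of this piece tends to $((1-\eta)c_1,0)$. Let $z_k$ be its second coordinate, and put $b_k=x_2^k(t_k+s)$ and $b_k'=x_2^k(t_k+s')$. For large $k$, (10) gives $z_k\le0$. Since $\bar x$ lies in $V$, we also have $(1-\eta)b_k\le z_k$. Using (11),

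$$b_k'\le e^{\mu\Delta}b_k\le e^{(\mu+\varepsilon)\Delta}(1-\eta)b_k\le e^{(\mu+\varepsilon)\Delta}z_k.$$

Hence there are constants $m_k\ge0$, with $m_k\to0$, such that

$$\dot x_2=(\mu+\varepsilon)x_2-m_k$$

leads from $z_k$ to $b_k'$ in time $\Delta$. Along this curve $x_2\le0$, and both $x_2$ and $\dot x_2$ tend to $0$ uniformly.

During the same time, move $x_1$ linearly to $x_1^k(t_k+s')$. For small $\eta$ and large $k$ we have $(x_1,\dot x_1)\in U'$. Then (12) and $f^-(o)<0$ give $f^-\le\dot x_2\le f^+$, so this piece is admissible. Afterwards follow $x^k$.

The new piece converges to a curve in $[0,c_1]\times\{0\}$, where $u\ge u(c_1,0)$. So the lower limit of the total gain over $x^k$ is at least $\delta-C\eta$. For small $\eta$ this is positive, contradicting $\xi_k\to0$. ∎

### 5.2. Proof of Theorem 3.2

Assumption A2 holds. Stationary points exist, since every limit of the time averages of $(x,\dot x)$ over longer and longer trajectories belongs to the graph and has zero velocity.

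First assume A4, and suppose the strong turnpike property fails. Take $\gamma$ from Lemma 4.2, and choose $\delta>0$ with $\|\gamma\|\ge\delta$ on $[0,\delta]$. By strict convexity and $0\in\operatorname{int}\Omega$, the compact set

$$\{(x/2,y/2):y\in a(x),\ \|x\|\ge\delta\}$$

lies in the interior of the graph. So for every sufficiently small vector $w$, the curve $\gamma(t)/2+(1-t/\delta)w$ is a solution on $[0,\delta]$. It ends at $\gamma(\delta)/2\in V$. Hence $\gamma(0)/2\in\operatorname{int}V$, contrary to (9).

If A4 fails, we use a monotone linear function, as in [10, Section 5.3]. The interior of the graph is nonempty and misses $R^n\times\{0\}$. Separation gives $p\ne0$ with $p\cdot y\le0$ on the graph. By strict convexity,

$$d(x)=-\max_{y\in a(x)}p\cdot y$$

is positive for $x\ne x^*$. In particular, $M=\{x^*\}$.

Every solution satisfies $\int_s^td(x)\le p\cdot(x(s)-x(t))$, and the right side is bounded. If the strong turnpike property failed, the proof of Lemma 4.2 would give a solution $\gamma$ with $\gamma(\pm\infty)=x^*\ne\gamma(0)$. The same inequality would then give $\int_Rd(\gamma)\le0$, which is impossible. ∎

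### 5.3. Proof of Theorem 3.3

We treat $n=3$. For larger $n$, add coordinates $x_i\in[-D,D]$ with $x_i^0=0$ and $|y_i+x_i|\le1$; the argument is unchanged.

**1. The growth schedule.** For $t\ge0$ define

$$P(t)=\operatorname{sech}t+\sum_{j\ge1}2^j\Big[\operatorname{sech}(t-T_j)+\sum_ih_{ji}\operatorname{sech}(t-i)\Big],$$

and put $P_j=2^{-j}P$ and $T_j'=T_j-\frac12\sqrt{T_j}$. Recall that $e^{-|t|}\le\operatorname{sech}t\le2e^{-|t|}$.

All terms of $P$ are centered at distinct integers. Those in block $l>j$ are centered at integers at least $2T_{l-1}\ge T_j+4(l-j)$. For $t\le T_j$, the total contribution of these blocks to $P_j(t)$ is therefore at most

$$4e^{t-T_j}\sum_{m\ge1}2^me^{-4m}\le e^{t-T_j}.$$

The remaining terms of $P_j$ have coefficients in $[0,1]$ whose squares sum to at most $3$. Except for the one at $T_j$, they are centered at integers at most $T_j-\sqrt{T_j}$. Since $\sum_{i\in Z}\operatorname{sech}(t-i)$ is bounded, these facts and the Cauchy–Schwarz inequality give an absolute constant $C_1\ge1$ such that

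$$e^{t-T_j}\le P_j(t)\le C_1\ \ (0\le t\le T_j),\qquad\int_0^{T_j}P_j^2\le C_1,\qquad P_j(T_j')\le C_1e^{T_j'-T_j}.\tag{13}$$

The first two derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$. Hence $\rho=\dot P/P$ satisfies $|\rho|\le1$ and $|\dot\rho|\le2$, and so

$$|\rho(s)-\rho(t)|\le2\min(|s-t|,1).\tag{14}$$

Set $\sigma=1/(2C_1)$, $\lambda=\sigma/20000$ and $\xi=\sigma/80$. Take $B,D,L,\kappa_0$ from Lemma 4.5.

**2. The mapping.** Let $\Omega=[-D,D]^3$, and put

$$Ax=(3x_1+2x_2,\ 3x_2+x_3,\ 3x_3),$$

$$\mathcal K=\{v:v_1\ge0,\ v_3\ge0,\ v_2^2\le v_1v_3\},\qquad\nu_t(v)=v_1-2(1+t)v_2+(1+t)^2v_3.$$

Each linear form $\nu_t$ is nonnegative on the convex cone $\mathcal K$. Writing $v=Ax-y$, define $a(x)$ as the set of $y$ satisfying

$$v\in\mathcal K,\qquad y_1\le x_1,\qquad y_3\le B(x_1+x_3),\tag{15}$$

$$y_1\le\rho(t)x_1+(2+t)\sqrt{v_1\nu_t(v)}\quad\text{for all }t\ge0,\tag{16}$$

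$$y_1\le B(1-x_1),\qquad y_3\le B(1-x_3),\qquad|y_i|\le4BD\quad(i=1,2,3).\tag{17}$$

In (16), $t$ only indexes the constraints, so the inclusion is autonomous. The geometric mean of two nonnegative linear forms is concave. Thus the graph is closed and convex.

For $x\in[-2D,2D]^3$, the vector $y=(-4BD,(Ax)_2,-4BD)$ satisfies all the constraints. So $a$ has nonempty compact values on a neighborhood of $\Omega$, and it is continuous on $\Omega$.

A stationary point satisfies $0\le x_1,x_3\le1$ and $(3x_2+x_3)^2\le3(3+2|x_2|)$, whence $|x_2|<2$. Thus $M\subset\operatorname{int}\Omega$. Since $0\in a(0)$ and $x_3\ge0$ on $M$, we have $x^*=0$ and $u^*=0$.

Assumption A2 holds because $u$ is strictly concave, and A3 holds because $u(0,0,-1)>0$. For A4, take $\tilde x=(\frac12,0,\frac12)$ and any $y$ with $|y_i|\le\frac14$. Then $v_1,v_3\ge\frac54$ and $|v_2|\le\frac34$. Hence $\nu_t(v)\ge1$ for all $t\ge0$, and (15)–(17) hold.

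**3. A family of solutions.** Put $\varphi(s)=1/(1+s)$ and $e(s)=(1,\varphi,\varphi^2)\in\partial\mathcal K$. We claim that

$$x(s)=R(s)e(s)-(0,0,\zeta(s))\tag{18}$$

is a solution whenever $R$ and $\zeta$ are Lipschitz and, almost everywhere,

$$0\le\zeta\le R\le\tfrac12,\qquad-1\le\dot R\le\rho R,\qquad4\zeta\le\dot\zeta\le1.\tag{19}$$

Since $Ae-\dot e=(3+2\varphi)e$, we have

$$v=Ax-\dot x=me+(0,-\zeta,\dot\zeta-3\zeta),\qquad m=(3+2\varphi)R-\dot R\ge2R.$$

Then $v_2^2\le m^2\varphi^2+\zeta^2\le m(m\varphi^2+\zeta)\le v_1v_3$, so $v\in\mathcal K$. Also $\dot x_1\le x_1$ and $\dot x_3\le R\varphi^2\le x_1+x_3$. This proves (15), and (17) follows at once from (19).

For every $t\ge0$,

$$\nu_t(v)\ge m\,\nu_t(e(s))=m\,\frac{(s-t)^2}{(1+s)^2}.$$

Using $1+s\le1+t+|s-t|$ and (14), we get

$$(2+t)\sqrt{v_1\nu_t(v)}\ge2R\min(|s-t|,1)\ge(\rho(s)-\rho(t))R.$$

This proves (16), and with it the claim.

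**4. Lower bounds for the optimal value.** Let $q_0=\sigma/(400C_1)$ and

$$x^0=q_0P(0)\,(1,1,1).$$

By (13), $q_0P\le\sigma/200$ on $[0,1]$. If $q$ decreases linearly on $[0,1]$ from $q_0$ to a number in $[0,q_0]$, then $R=qP$ and $\zeta=0$ satisfy (19).

Taking $q(1)=0$, we reach $x^*$ at time $1$. Staying there gives $J_T^*\ge-\frac12$ for all $T$. This proves A1 and completes assertion 1. Every trajectory satisfies the hypotheses of Lemma 4.5, since $v_3\ge0$ means $\dot x_3\le3x_3$. Assertion 2 follows from the first part of that lemma.

Now let $T=T_j$ with $j$ large. Take $q(1)=\sigma2^{-j}$, continue with $R=\sigma P_j$ on $[1,T]$, and put

$$\zeta(t)=\sigma\max(t-T+\tfrac14,0).$$

By (13), the conditions (19) hold. Moreover $\int\zeta=\sigma/32$ and $\int\|x\|^2\le9\int R^2\le18$. By dominated convergence, $\int_1^{T_j}P_j\varphi^2\to0$. Therefore, for large $j$,

$$J_{T_j}^*\ge\frac\sigma{32}-\frac\sigma{200}-18\lambda-o(1)\ge\frac\sigma{40}=2\xi.\tag{20}$$

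**5. The departures.** Let $x$ be $\xi$-optimal for $T=T_j$, with $j$ large. Write $T'=T_j'$ and $v=Ax-\dot x$. By (20) and Lemma 4.5, $x_1\ge\kappa_0$ at some time in $[T-L,T]\subset[T',T]$. Since $\dot x_1\le x_1$, we get $x_1(T')\ge\kappa_0e^{T'-T}$. By (13),

$$x_1(T')/P_j(T')\ge\kappa_0/C_1.\tag{21}$$

Direct differentiation gives

$$\frac d{dt}\nu_t(x(t))=3\nu_t(x(t))-\nu_t(v(t)),\qquad\nu_0(x^0)=0.$$

Since $x(T)\in\Omega$, it follows that

$$\int_0^Te^{3(T-t)}\nu_t(v(t))\,dt=-\nu_T(x(T))\le D(2+T)^2.\tag{22}$$

At time $t$, use the constraint (16) whose index is $t$. Together with (13), it gives

$$\frac d{dt}\,\frac{x_1}{P_j}\le(2+t)\,e^{T-t}\sqrt{v_1\nu_t(v)}.$$

The function $v_1$ is bounded by an absolute constant. By (22) and the Cauchy–Schwarz inequality, the integral of the right side over $[0,T']$ is at most

$$CT^2\Big(\int_0^{T'}e^{t-T}dt\Big)^{1/2}\le CT^2e^{-\sqrt T/4}.$$

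This tends to $0$. Hence, for large $j$, (21) implies

$$x_1(t)\ge\frac{\kappa_0}{2C_1}P_j(t)\quad\text{for all }t\in[0,T'].$$

Finally, $P_j\ge h_{ji}/2$ on $[i-1,i]$. So assertion 3 holds with $\kappa=\kappa_0/(4C_1)$. ∎

**Proof of Corollary 3.4.** Consider the following countable list of patterns for a horizon $T$:

- for each rational $\alpha\in(0,1)$, one height $1$ at $\lfloor\alpha T\rfloor$;
- for each integer $m\ge1$, the height $m^{-1/2}$ at each of the times $\lfloor lT/(m+1)\rfloor$, $1\le l\le m$.

Assign each pattern to infinitely many $j$. Use zero heights if its times are not distinct or not in the allowed range, and apply Theorem 3.3.

The first family and a diagonal choice give assertion 1. The second family, with $m=\lfloor\kappa^2/\varepsilon^2\rfloor$, gives the lower bound in assertion 2. The upper bound follows from (5). ∎

### 5.4. Proof of Theorem 3.5

Write the state as $x=(x_1,c,x_3,w)$, and let

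$$\Omega=[-D,D]\times[-\tfrac14,\tfrac14]\times[-D,D]\times[-2,2].$$

The constants $B\ge20$ and $D\ge4$ are chosen below. Define $a$ by

$$|\dot c+c|\le\tfrac15,\qquad0\le\dot w+w\le1,$$

$$-2BD\le\dot x_1\le\min\big\{2x_1-w^2\big(1+(c-\tfrac14)^2\big),\ B(1-x_1)\big\},$$

$$-2BD\le\dot x_3\le\min\big\{6x_3-w^6(1+c^2),\ B(x_1+x_3),\ B(1-x_3)\big\}.$$

The values of $a$ are nonempty boxes depending continuously on $x$. For even $k\ge2$, the Hessian of $w^k(1+s^2)$ is positive semidefinite when $s^2\le(k-1)/(k+1)$. Hence the graph is convex.

Stationary points satisfy $0\le x_1,x_3,w\le1$ and $|c|\le\frac15$, and $0$ is stationary. Thus $M\subset\operatorname{int}\Omega$ and $x^*=0$. Assumptions A2 and A3 hold as before, and A4 holds at $(\frac12,0,\frac12,\frac12)$.

For small $w_0>0$, the curve

$$\bar w=w_0e^{-t},\qquad\bar c=0,\qquad\bar x_1=\tfrac{17}{64}\bar w^2,\qquad\bar x_3=\tfrac1{12}\bar w^6$$

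is a solution. Let $x^0$ be its initial point. Then $J_T^*\ge-\frac12$ for all $T$, so A1 holds.

**1. A profitable trajectory.** Let $T\ge4$. Take $w=\bar w$ and $c(t)=\frac1{10}\max(1-|t-T/2|,0)$, and define

$$G(t)=w_0^2\int_0^te^{2t-4s}\Big(\frac c2-c^2\Big)ds,\qquad E(t)=w_0^6\int_0^te^{6t-12s}c^2\,ds.$$

Then $\sigma:=G(T)=\kappa_1w_0^2$, where $\kappa_1>0$ is absolute. Since $4c^2\le c/2-c^2$, we have $E\le\frac14e^8w_0^4\,G\le G/2$ on $[0,T]$ for small $w_0$.

Put $\zeta(t)=\sigma\max(t-T+\frac16,0)$, so that $\dot\zeta\ge6\zeta$ and $\zeta\le G/2$. Set

$$x_1=\bar x_1+G,\qquad x_3=\bar x_3-E-\zeta.$$

The first upper bound on $\dot x_1$ holds with equality, and the first upper bound on $\dot x_3$ holds because $\dot\zeta\ge6\zeta$. Also $\dot x_3\le0\le B(x_1+x_3)$. For small $w_0$, the remaining constraints hold for all $B\ge20$ and $D\ge4$. This trajectory gives

$$J_T^*\ge\frac{\kappa_1w_0^2-w_0^6}{72}-C\lambda,$$

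with an absolute constant $C$.

Fix a small $w_0$, and then $\lambda$ and $\xi\in(0,\frac12]$, so that $J_T^*\ge2\xi$ for all $T\ge4$. Now take $B,D,L,\kappa_0$ from Lemma 4.5. All trajectories satisfy $|c|\le\frac15$ and $0\le w\le1$. The first part of that lemma therefore proves the last assertion of the theorem.

**2. The departure.** Every trajectory satisfies $w\ge\bar w>0$. Integrating the first upper bounds on $\dot x_1$ and $\dot x_3$, and using $x_3(T)\ge-D$, we get

$$x_1(t)\le\bar x_1(t)+\frac{w_0^2}2\int_0^Te^{2T-4s}|c|\,ds,\qquad\int_0^Te^{6T-12s}c^2\,ds\le\frac{D+1}{w_0^6}.\tag{23}$$

Let the trajectory be $\xi$-optimal. By Lemma 4.5, $x_1\ge\kappa_0$ somewhere in $[T-L,T]$. For large $T$ we have $\bar x_1\le\kappa_0/2$ on this interval, so

$$\int_0^Te^{2T-4s}|c|\,ds\ge\kappa_0/w_0^2.\tag{24}$$

By the Cauchy–Schwarz inequality and the second bound in (23), the part of this integral over $s\le T/2-S$ is at most $Ce^{-2S}$, with $C$ independent of $T$. The part over $s\ge T/2+S$ is at most $e^{-4S}$.

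Fix $S$ so that these two parts add up to at most $\kappa_0/(2w_0^2)$. Then (24) yields

$$\max_{|s-T/2|\le S}|c(s)|\ge\frac{\kappa_0}{4Se^{4S}w_0^2}.$$

The right side is positive and independent of $T$. ∎
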